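\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Differentially Private Data Swapping with Optimal Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Organizations that publish individual records often protect them by exchanging values between users. Such data swapping leaves every column with exactly its original values, but an attacker with partial knowledge may be able to undo it. Nussbaum and Segal \cite{ns} gave such an attack on the NeNDS method, and left open whether randomness can repair it at a small cost in accuracy. In this paper we determine, up to a constant factor in the privacy budget, what any swapping method can achieve. The noise that a method applies to single records is described by a doubly stochastic matrix. If the method is $(\eps,\delta)$-private, this matrix must be an $(\eps,\delta)$-private local randomizer. We prove the converse: every such matrix is realized \emph{exactly} by a $(3\eps,4\delta)$-private random permutation. This gives a polynomial time method, for any distance between values, whose distortion is at most that of every $(\eps,\delta)$-private swapping method. For $\delta=0$ the factor $3$ tends to $2$ as neighborhoods grow, and $2$ is optimal. We then consider columns whose values are themselves secret. We show that any local randomizers can be correlated so that each record keeps its exact noise distribution, the privacy loss grows by at most a factor $1+\eta$ in the pure case, and any $d$ aggregate queries have error $O(d/\eta)$ regardless of the number of users. This bound is tight.
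\end{abstract}

\section{Introduction}
A curator who publishes a table of individual records must distort it enough to protect the users, and little enough to keep it useful. One of the oldest ways to do so is data swapping (Dalenius and Reiss \cite{dr}), in which the values of a column are permuted among the users. Swapping protected the U.S. Census from 1990 to 2010. Parameswaran and Blough \cite{pb} proposed a version for recommendation systems, NeNDS, which permutes small neighborhoods of similar values. Nussbaum and Segal \cite{ns} showed that an attacker who knows the owners of all but two values in a neighborhood can identify the remaining two. They suggested looking for a randomized version with better privacy and nearly the same accuracy. The natural way to formalize resistance to their attacker is differential privacy \cite{dmns} for databases that differ by one exchange. Their problem is therefore part of a general one: how little distortion can a private swapping method have?

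Several particular methods are known to be private. Bailie et al.\ \cite{bgm} analyze a census-style algorithm, whose privacy budget at a fixed swap rate grows logarithmically with the size of a stratum. Meehan et al.\ \cite{meehan} shuffle records using a Mallows distribution. One can also add independent noise and then force the result to be a permutation, either by matching it back to the true values \cite{reverse} or by conditioning \cite{gm}. Both steps retain privacy, but both change the distribution of the noise, and the first may make substitutions that the curator meant to forbid. In the other direction, a curator can design a noise matrix that preserves the column in expectation \cite{pram,bistochastic}. The Birkhoff--von Neumann theorem turns such a matrix into a random permutation. However, the usual decompositions of an $n\times n$ matrix use at most $n^2$ permutations, whereas pure privacy for all exchanges requires all $n!$ of them. To our knowledge, it was not known which noise matrices a private permutation can have.

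In Section~\ref{sec:swap} we prove a private version of the Birkhoff--von Neumann theorem. Every doubly stochastic matrix has a decomposition in which exchanging two items is $(3\eps,4\delta)$-private whenever their two rows are $(\eps,\delta)$-indistinguishable (Theorem~\ref{thm:swap}). Indistinguishability of the rows is also necessary for privacy. Thus the design of a swapping method, a problem over $n!$ probabilities, reduces to a linear program of polynomial size with no loss in distortion. The decomposition we use was found by Niazadeh et al.\ \cite{nps} for a different purpose, the construction of Bernoulli factories. Our contribution is its privacy and the resulting characterization.

Swapping reveals the set of values in the column. In Section~\ref{sec:agg} we apply the same algorithm under standard differential privacy, where this set is secret too. Given any local randomizers and any aggregate queries, we publish one column in which every record has exactly its prescribed noise distribution, while the error of the queries is independent of the number of users (Theorem~\ref{thm:agg}). Independent noise would in general give an error of order $\sqrt n$. Each of the two sections ends with a lower bound, and Section~\ref{sec:conc} lists the questions that remain.

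\section{Swapping with a Prescribed Noise Matrix}\label{sec:swap}
NeNDS moves the items of each neighborhood along a cycle that minimizes the largest displacement. In this section we allow any randomized permutation and any distance between items. Two distributions $p,q$ are \emph{$(\eps,\delta)$-close} if $p(B)\le e^\eps q(B)+\delta$ and $q(B)\le e^\eps p(B)+\delta$ for every event $B$. We always take $\eps\ge0$ and $0\le\delta<1$. On a finite set, closeness gives
\begin{equation}\label{eq:close}
\sum_y\bigl(p(y)-e^\eps q(y)\bigr)_+\le\delta,
\qquad
\ip{p}{h}\le e^\eps\ip{q}{h}+\delta\quad\text{whenever }0\le h\le1,
\end{equation}
where $x_+=\max(x,0)$.

\subsection{Dataset and Attacker Models}
\begin{itemize}
\item A column consists of $n$ items, numbered $1,\ldots,n$. Their values are public, since any swap reveals them. Equal values count as distinct items.
\item A database is a bijection $\sigma$ from the users to the items. A \emph{swapping mechanism} $M$ is any randomized map from databases to databases.
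\item The attacker knows $M$ and the owners of all items except two, $i$ and $j$. Let $\tau$ be the transposition of $i$ and $j$. We call $M$ \emph{$(\eps,\delta)$-private for $\{i,j\}$} if $M(\sigma)$ and $M(\tau\sigma)$ are $(\eps,\delta)$-close for every $\sigma$.
\item The \emph{noise matrix} $P$ of $M$ has as its entry $P_{iy}$ the probability that the owner of item $i$ is published with item $y$, for a uniformly random $\sigma$. It is doubly stochastic. We write $P_i$ for its $i$th row.
\end{itemize}
The curator may protect all pairs, or only pairs of nearby values, and may give each pair its own budget. Privacy under exchanges is also the notion used for shufflers by Gordon et al.\ \cite{gordon}. The noise matrix determines the largest possible displacement, the expected displacement of each item and the swap rate.

\subsection{Privacy Attack on General Swapping}
The simplest attack is to look at the published record of one user. It gives the following necessary condition.

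\begin{lemma}\label{lem:nec}
Let $M$ be $(\eps,\delta)$-private for $\{i,j\}$, and let $\mu(\pi)=\Pr[M(\sigma)=\pi\sigma]$ for a uniformly random $\sigma$. Then
\begin{equation}\label{eq:mu}
\mu(A)\le e^\eps\mu(A\tau)+\delta\quad\text{for every set $A$ of permutations,}
\end{equation}
and the rows $P_i,P_j$ are $(\eps,\delta)$-close. Conversely, if a distribution $\mu$ satisfies \eqref{eq:mu}, then publishing $\pi\sigma$ with $\pi\sim\mu$ is $(\eps,\delta)$-private for $\{i,j\}$.
\end{lemma}
\begin{proof}
Privacy gives $\Pr[M(\sigma)\in A\sigma]\le e^\eps\Pr[M(\tau\sigma)\in A\tau(\tau\sigma)]+\delta$. Averaging over $\sigma$ gives \eqref{eq:mu}. Taking $A=\{\pi:\pi(i)\in B\}$, and then the same set with $j$ in place of $i$, shows that the rows are close. For the converse, the event $A\sigma$ has probability $\mu(A)$ on input $\sigma$ and $\mu(A\tau)$ on input $\tau\sigma$.
\end{proof}

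The lemma already shows that one rule of NeNDS must be dropped. Suppose that every item has to move, that it stays in a fixed neighborhood of size $k$, and that all pairs in the neighborhood are protected. Then $P_{ii}=0$ forces $P_{ji}\le\delta$ for all $j$. Since column $i$ sums to one, $\delta\ge1/(k-1)$, however the permutation is randomized.

The real attacker sees all $n$ records, and these are strongly dependent. We now construct a mechanism for which this gives only a constant factor advantage.

\subsection{The Random Score Algorithm}\label{sec:alg}
We describe the algorithm in a form that also serves Section~\ref{sec:agg}. An \emph{assignment} $a$ gives each row $u$ an output $a_u$, and we identify it with its $0/1$ matrix. The input consists of:
\begin{itemize}
\item A matrix $P$ whose $n$ rows are probability distributions. Let $E$ be its set of positive cells and $p_{\min}$ its smallest positive entry.
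\item A set $\Omega$ of assignments supported on $E$, with $P$ in the relative interior of $\conv\Omega$.
\item A penalty function $\Phi:\Omega\to\R$.
\end{itemize}
For a matrix of scores $\theta\in\R^E$ define
\begin{equation}\label{eq:psi}
\Psi(\theta)=\max_{a\in\Omega}\ \bigl[\ip{\theta}{a-P}-\Phi(a)\bigr].
\end{equation}
We identify two score matrices if their difference has the same inner product with all $a\in\Omega$. All integrals over scores are taken on the resulting quotient space. There $\Psi$ is convex and Lipschitz, and it grows at least linearly because $P$ is interior. The algorithm has two steps:
\begin{itemize}
\item Draw $\theta$ with density proportional to $e^{-\Psi(\theta)}$.
\item Output the maximizer in \eqref{eq:psi}, which is almost surely unique.
\end{itemize}
We call this algorithm $ALG_R$. Sampling by maximizing random scores is known as perturb-and-MAP \cite{py}. For this choice of density, the law of $a-P$ is the moment measure of $\Psi$ \cite{ck}, and for $\Phi=0$ it gives the barycentric coordinates defined by polar duals in \cite{ju}. The next lemma is the standard fact that moment measures are centered.

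\begin{lemma}\label{lem:marg}
The output of $ALG_R$ satisfies $\Pr[a_u=y]=P_{uy}$ for all $u,y$.
\end{lemma}
\begin{proof}
Almost everywhere $\nabla\Psi(\theta)=a-P$, where $a$ is the maximizer. Since $e^{-\Psi}$ is Lipschitz and decays exponentially, $\int(a-P)e^{-\Psi}=-\int\nabla e^{-\Psi}=0$.
\end{proof}

\paragraph{Runtime}
We count arithmetic operations on real numbers. We use the following known result, obtained by rounding with the ellipsoid method \cite{gls} and then running hit-and-run \cite{lv}. Let $\Psi$ be convex and $L$-Lipschitz on $\R^m$, with $\Psi(\theta)-\Psi(0)\ge c|\theta|-B$. Then the density proportional to $e^{-\Psi}$ can be sampled within total variation distance $\gamma$ using a number of operations and evaluations of $\Psi$ that is polynomial in $m$, $\log(L(B+2)/c)$ and $\log(1/\gamma)$.

Represent the quotient by the linear space parallel to the affine hull of $\Omega$. In both of our applications, $\conv\Omega$ consists of all nonnegative points of this hull, so it contains the ball of radius $p_{\min}$ around $P$. We may therefore take $c=p_{\min}$, $L=2n$ and $B=\max\Phi-\min\Phi$. We will also see that every $a\in\Omega$ has probability at least $(p_{\min}/e)^{2n}$. Reducing $\gamma$ by a factor of this order makes every output probability correct within a factor $e^{\pm\gamma}$. This adds $2\gamma$ to $\eps$, multiplies $\delta$ by $e^\gamma$, and never produces an output outside $\Omega$. Below, our guarantees refer to the exact distribution. ``Polynomial time'' refers to such an implementation, with time polynomial in the input length and $\log(1/\gamma)$.

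\subsection{Analysis of $ALG_{swap}$}
Let $P$ be doubly stochastic, let $\Omega$ be the set of permutations supported on $E$, and let $\Phi=0$. By the Birkhoff--von Neumann theorem, $\conv\Omega$ is the set of doubly stochastic matrices supported on $E$. Hence $P$ is in its relative interior, and two score matrices are identified exactly when they differ by adding constants to rows and columns. Run $ALG_R$ to get a permutation $\pi$, and publish $\pi\sigma$. We call this mechanism $ALG_{swap}$ and write $\mu$ for the law of $\pi$. Evaluating $\Psi$ is a maximum weight matching problem.

View $E$ as a bipartite graph between rows and items. The function $\Psi$ is a sum over its components, so they are sampled independently. Rows in different components have disjoint supports and are not close. We may therefore assume that $E$ is connected.

Fix a permutation $\pi$ and a row $r$. An \emph{$r$-tree for $\pi$} chooses a second item $b(u)$ for every row $u\ne r$, with $(u,b(u))\in E$, so that the pointers $\pi(u)\to b(u)$ lead from every item to $\pi(r)$. Let
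\[
A_r(\pi)=\sum_{b}\ \prod_{u\ne r}P_{u,b(u)},
\]
where the sum is over all $r$-trees for $\pi$. The following formula identifies $\mu$ with the distribution of Niazadeh et al.\ \cite[Equation (5)]{nps}, who proved algebraically that it has marginals $P$ and does not depend on $r$.

\begin{lemma}\label{lem:tree}
There is a constant $Z>0$ such that for every $\pi\in\Omega$ and every row $r$,
\[
\mu(\pi)=\frac1Z\,A_r(\pi)\prod_uP_{u,\pi(u)}>0.
\]
In particular, $A_r(\pi)$ does not depend on $r$.
\end{lemma}
\begin{proof}
We split the scores for which $\pi$ is optimal into orthants, and integrate over each.

\paragraph{Coordinates}
For a spanning tree $T$ of $E$, each class of scores has exactly one representative that vanishes on $T$. Its entries outside $T$ are coordinates on the quotient. The change of coordinates between two trees is an integer linear map with an integer inverse, so all trees give the same volume.

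For an $r$-tree $b$, the cells $(u,\pi(u))$ and $(u,b(u))$ form a spanning tree $T_b$. Let $O_b$ be the orthant of scores that vanish on $T_b$ and are nonpositive elsewhere. On $O_b$ the permutation $\pi$ has score zero and is optimal.

\paragraph{The Orthants Cover}
Suppose $\pi$ is optimal for $\theta$. Form a directed graph on the rows, with an arc $u\to v$ of length $\theta_{u,\pi(u)}-\theta_{u,\pi(v)}$ whenever $P_{u,\pi(v)}>0$. This graph is connected, and the weights $P_{u,\pi(v)}$ are a positive circulation on it, so it is strongly connected. It has no negative cycle, since moving items along one would improve $\pi$. Let $D(v)$ be the distance from $v$ to $r$. Subtracting $D(v)$ from column $\pi(v)$, for all $v$, makes all lengths nonnegative, and zero on a shortest path tree. Now shift the rows so that $\theta_{u,\pi(u)}=0$. The result lies in some $O_b$. Strong connectivity also shows that $A_r(\pi)>0$.

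\paragraph{The Overlaps Have Measure Zero}
Let $\theta\in O_b$ and $\theta'\in O_{b'}$ represent the same class. In both, all distances to $r$ are zero. Row shifts do not change distances, and adding $\lambda_y$ to each column $y$ changes $D(v)$ by $\lambda_{\pi(v)}-\lambda_{\pi(r)}$. So the column shifts are all equal. Since both matrices vanish on $\pi$, we get $\theta=\theta'$. If $b\ne b'$, then $\theta$ vanishes on a cell outside $T_b$.

\paragraph{Integration}
On $O_b$ we have $\Psi(\theta)=\sum_{e\notin T_b}P_e|\theta_e|$. Thus
\[
\int_{O_b}e^{-\Psi}=\prod_{e\in E\setminus T_b}\frac1{P_e}=\frac{\prod_{e\in T_b}P_e}{\prod_{e\in E}P_e}.
\]
Summing over $b$ proves the formula with $Z=\prod_{e\in E}P_e\cdot\int e^{-\Psi}$.
\end{proof}

Since $A_r(\pi)\le1$ and $\sum_\pi\prod_uP_{u,\pi(u)}\le1$, we have $Z\le1$. Hence $\mu(\pi)\ge p_{\min}^{2n}$ on $\Omega$, and $ALG_{swap}$ runs in polynomial time. We can now prove the main theorem.

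\begin{theorem}\label{thm:swap}
For every doubly stochastic matrix $P$, the mechanism $ALG_{swap}$ has noise matrix exactly $P$. Moreover, for every pair $\{i,j\}$ and all $\eps,\delta$ such that $P_i$ and $P_j$ are $(\eps,\delta)$-close:
\begin{enumerate}
\item It is $(3\eps,4\delta)$-private for $\{i,j\}$.
\item If $\delta=0$ and at least $k$ rows are $(\eps,0)$-close to $P_i$, it is $(\eps',0)$-private for $\{i,j\}$ with
\[
\eps'=2\eps+(e^\eps-1)\sqrt{2e^\eps/k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The noise matrix is $P$ by Lemma~\ref{lem:marg}. Fix $\pi\in\Omega$, and let $y=\pi(i)$ and $z=\pi(j)$.

\paragraph{The Likelihood Ratio}
A \emph{forest} chooses $b(u)$ for the rows $u\ne i,j$ so that the pointers $\pi(u)\to b(u)$ lead from every item to $y$ or to $z$. Its weight is $\prod_{u\ne i,j}P_{u,b(u)}$. The forests are the same for $\pi$ and for $\pi\tau$. Let $W$ be their total weight, and let $C_b$ be the set of items that lead to $y$, including $y$. Every $i$-tree contains a forest, so $W>0$. Draw a forest with probability proportional to its weight, and define
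\[
h(x)=\Pr[x\in C_b],\qquad s=\ip{P_j}{h},\qquad s'=\ip{P_i}{h}.
\]
An $i$-tree for $\pi$ is a forest together with a choice $b(j)\in C_b$. A $j$-tree for $\pi$ is a forest together with a choice $b(i)\notin C_b$. In $\pi\tau$, row $j$ holds $y$, so a $j$-tree for $\pi\tau$ is a forest together with a choice $b(i)\in C_b$. Therefore
\[
A_i(\pi)=Ws,\qquad A_j(\pi)=W(1-s'),\qquad A_j(\pi\tau)=Ws'.
\]
Lemma~\ref{lem:tree} now gives $s>0$, $s+s'=1$ and
\begin{equation}\label{eq:ratio}
\frac{\mu(\pi\tau)}{\mu(\pi)}=\frac{P_{jy}}{P_{iy}}\cdot\frac{P_{iz}}{P_{jz}}\cdot\frac{s'}{s}.
\end{equation}
If $\pi\tau\notin\Omega$, both sides are zero. The first two factors are those of independent noise. The entire effect of the other $n-2$ records is the third factor, which compares $P_i$ and $P_j$ on the single function $h$.

\paragraph{Proof of Part 1}
Let $r_1,r_2,r_3$ be the three factors in \eqref{eq:ratio}, each multiplied by $e^\eps$. For $\pi\sim\mu$ we have $y\sim P_i$ and $z\sim P_j$. So \eqref{eq:close} gives $\Ex(1-r_1)_+\le\delta$ and $\Ex(1-r_2)_+\le\delta$. It also gives $s\le e^\eps s'+\delta$. If $r_3<1$ then $s>s'$, hence $s>1/2$ and $1-r_3\le\delta/s\le2\delta$. For any set $A$ of permutations,
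\[
\mu(A)-e^{3\eps}\mu(A\tau)\le\Ex(1-r_1r_2r_3)_+\le\sum_{l=1}^3\Ex(1-r_l)_+\le4\delta.
\]
Privacy follows from Lemma~\ref{lem:nec}.

\paragraph{Proof of Part 2}
We first show that $h(\pi(u))=\ip{P_u}{h}$ for $u\ne i,j$. Condition on all pointers except $b(u)$. They split the items into those leading to $y$, to $z$ and to $\pi(u)$. Let $m_1,m_2,m_3$ be the masses of these sets under $P_u$. The conditional probability that $\pi(u)\in C_b$ is $g=m_1/(m_1+m_2)$. The conditional expectation of $P_u(C_b)$ is $m_1+m_3g$, which also equals $g$. Averaging proves the claim.

The columns of $P$ sum to one, $h(y)=1$ and $h(z)=0$. Hence
\[
\sum_u\Var_{P_u}(h)=\sum_xh(x)^2-\sum_u\ip{P_u}{h}^2=1-s^2-s'^2=2ss'.
\]
Each of the $k$ rows close to $P_i$ contributes at least $e^{-\eps}\Var_{P_i}(h)$, so $\Var_{P_i}(h)\le2e^\eps ss'/k$. Since $|P_{jx}-P_{ix}|\le(e^\eps-1)P_{ix}$, the Cauchy--Schwarz inequality gives
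\[
|s-s'|=\Bigl|\sum_x(P_{jx}-P_{ix})(h(x)-s')\Bigr|\le(e^\eps-1)\sqrt{2e^\eps ss'/k}.
\]
Here $s'\ge e^{-\eps}s>0$, and positive numbers satisfy $|\ln(s/s')|\le|s-s'|/\sqrt{ss'}$. So the logarithm of \eqref{eq:ratio} is at most $\eps'$ in absolute value.
\end{proof}

\begin{corollary}\label{cor:opt}
Fix rational distances between the items and a set of protected pairs with budgets $(\eps_{ij},\delta_{ij})$, where $e^{\eps_{ij}}$ and $\delta_{ij}$ are rational. There is a polynomial time swapping mechanism with budgets $(3\eps_{ij},4\delta_{ij})$ whose largest displacement is at most that of every swapping mechanism with budgets $(\eps_{ij},\delta_{ij})$. The same holds for any rational linear function of the noise matrix, subject to any feasible rational linear constraints on it.
\end{corollary}
\begin{proof}
Closeness of $P_i$ and $P_j$ is expressed by the constraints $v_{ijy}\ge0$, $v_{ijy}\ge P_{iy}-e^{\eps_{ij}}P_{jy}$ and $\sum_yv_{ijy}\le\delta_{ij}$, for both orders of the pair. Together with double stochasticity they form a linear program of polynomial size. By Lemma~\ref{lem:nec}, the noise matrix of every competing mechanism is feasible. Find an optimal solution and apply Theorem~\ref{thm:swap}. For the largest displacement, try each of the at most $n^2$ distances as a threshold and set the entries beyond it to zero. These cells are never used by $ALG_{swap}$.
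\end{proof}

The distances need not form a metric. The constraints may, for example, forbid substitutions that would create invalid records, or bound the expected error of each item separately.

\subsection{Limits of the Guarantee}
The necessary condition in Lemma~\ref{lem:nec} cannot be strengthened to a smaller $\eps$. Indeed, give each permutation weight $e^{\eps c}$, where $c$ is its number of cycles (the Ewens distribution). This is $(\eps,0)$-private for all pairs and has $P_{ii}=e^\eps P_{ji}$ for $j\ne i$. On the other side, some matrices require a factor of $2$.

\begin{lemma}\label{lem:two}
Let $n=2m$, $p=e^\eps/(1+e^\eps)$ and $q=1-p$. Split the items into two halves, and let $P_{uy}$ be $p/m$ within a half and $q/m$ across halves. All rows of $P$ are $(\eps,0)$-close. Any swapping mechanism with noise matrix $P$ that is $(\eps',0)$-private for all pairs has
\[
\eps'\ge2\eps-\ln\bigl(1+1/(qm)\bigr).
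\]
\end{lemma}
\begin{proof}
Take $\mu$ as in Lemma~\ref{lem:nec}, and let $J$ count the items of the first half that $\pi$ maps to the second. Then $\Ex J=qm$. A permutation with $J=j$ has $(m-j)^2$ exchanges that raise $J$ to $j+1$. A permutation with $J=j+1$ is reached by $(j+1)^2$ of these. Hence
\[
(m-j)^2\Pr[J=j]\le e^{\eps'}(j+1)^2\Pr[J=j+1].
\]
Divide by $j+1$, sum over $j$ and apply the Cauchy--Schwarz inequality:
\[
e^{\eps'}qm\ge\Ex\frac{(m-J)^2}{J+1}\ge\frac{(pm)^2}{qm+1}.\qedhere
\]
\end{proof}

In this example $k=n$. Thus, for fixed $\eps$ and growing $k$, the limit $2\eps$ in Theorem~\ref{thm:swap} is optimal among all swapping mechanisms.

\section{Aggregate Queries over Perturbed Records}\label{sec:agg}
When the values in a column are secret, their counts cannot be preserved exactly. The usual alternative is to perturb each record independently, as in randomized response \cite{warner}. The analyst then knows the noise distribution and can remove its bias, but a count over $n$ users has an error of order $\sqrt n$. This is inherent when users randomize on their own \cite{bno}. Zheng et al.\ \cite{jrr} reduce the variance by correlating users in pairs. Balanced sampling \cite{cube} keeps exact marginals and makes aggregate errors small, but does not address privacy. Dupr\'e la Tour \cite{dupre} gives private rounding procedures in which the entries of the constraint matrix are protected. In this section the marginals are the private data, and we show that a curator can cancel the aggregate error at almost no cost in privacy.

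\subsection{Dataset and Query Models}
\begin{itemize}
\item User $u$ holds a secret value $x_u$. A public randomizer $K_u$ maps it to a distribution $P_u=K_u(x_u)$ on a finite set $Y$.
\item Any two output distributions of $K_u$ are $(\eps,\delta)$-close and have total variation distance at most $\Delta$. For $\delta=0$ we may take $\Delta=\tanh(\eps/2)\le\eps/2$.
\item The curator publishes $a\in Y^n$. The mechanism is $(\eps',\delta)$-differentially private if its outputs are $(\eps',\delta)$-close whenever one $x_u$ is changed.
\item The queries are the $d$ coordinates of $f(a)=\sum_uf_u(a_u)$, for public functions $f_u:Y\to\R^d$. Error is measured in any norm, scaled so that $\|f_u(y)-f_u(z)\|\le1$ for all $u,y,z$.
\end{itemize}
We extend $f$ linearly to matrices. The target is $t=f(P)$, the expected answer. If $f_u$ is an unbiased estimator of some function of $x_u$, then $t$ is the true sum of that function.

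\subsection{Analysis of $ALG_{agg}$}
Fix $0<\eta\le1$ and let $\beta=\eta/3$. The algorithm $ALG_{agg}$ is as follows:
\begin{itemize}
\item Draw $\xi\in\R^d$ with density proportional to $e^{-\beta\|\xi\|}$, and set $w=t+\xi$.
\item Run $ALG_R$ on the set $\Omega$ of all assignments supported on $E$, with $\Phi(a)=\beta\|f(a)-w\|$.
\end{itemize}
The first step is the $K$-norm mechanism of Hardt and Talwar \cite{ht}, and $\Ex\|\xi\|=d/\beta$. We begin by isolating the role of one user. Let $\theta_{-u}$ denote the scores of all rows except $u$.

\begin{lemma}\label{lem:one}
Let $\Phi:Y^n\to\R$ be a fixed penalty that changes by at most $\beta$ when one output changes. Run $ALG_R$ on all assignments supported on $E$. Then $a_u$ is independent of $\theta_{-u}$, and the output is a function of $(a_u,\theta_{-u})$ that does not depend on $P_u$. Changing $P_u$ by at most $\Delta$ in total variation changes the density of $\theta_{-u}$ by a factor of at most $e^{2\beta\Delta}$.
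\end{lemma}
\begin{proof}
Scores are now taken modulo a constant in each row. For $z\in Y$ let
\[
V_z(\theta_{-u})=\max_{a:\,a_u=z}\Bigl[\sum_{v\ne u}\bigl(\theta_{v,a_v}-\ip{\theta_v}{P_v}\bigr)-\Phi(a)\Bigr],
\]
where each $a_v$, $v\ne u$, ranges over the support of $P_v$. These functions do not depend on $P_u$, and $|V_y-V_z|\le\beta$. The output $a_u$ maximizes $\theta_{uz}+V_z$ over the support $Y_u$ of $P_u$. The other outputs are given by the maximizer in $V_{a_u}$.

On the event $a_u=y$, use the coordinates $g_z=(\theta_{uy}+V_y)-(\theta_{uz}+V_z)\ge0$ for $z\in Y_u\setminus\{y\}$, and put $g_y=0$. Different choices of $y$ give the same volume. We have $\Psi=\sum_{z\in Y_u}P_{uz}(g_z+V_z)$. Integrating $e^{-\Psi}$ over $g$ gives
\[
\frac{P_{uy}}{\prod_{z\in Y_u}P_{uz}}\,\exp\bigl(-\ip{P_u}{V(\theta_{-u})}\bigr).
\]
So $a_u$ is independent of $\theta_{-u}$, whose density is proportional to $e^{-\ip{P_u}{V}}$. The exponent changes by at most $\beta\Delta$ when $P_u$ is changed, and so does the logarithm of the normalizing constant.
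\end{proof}

The next lemma bounds the error. We state it with an additional penalty $\Phi_0$, so that it can also be applied to one query out of many.

\begin{lemma}\label{lem:err}
Let $Q=\conv\Omega$, let $\Phi_0$ be continuous and convex on $Q$, and let $f$ be a linear map into a $d$-dimensional normed space. For a point $w$ put $\Phi_s(x)=\Phi_0(x)+s\|f(x)-w\|$. Suppose that for all $\theta$ and $s>0$, the maximum of $\ip{\theta}{x}-\Phi_s(x)$ over $Q$ exceeds its maximum over $\Omega$ by at most $sR$. Then the output of $ALG_R$ with penalty $\Phi_\beta$ satisfies
\[
\Ex\|f(a)-f(P)\|\le\frac{2d\ln2}{\beta}+2R+4\rho,\qquad\text{where }\rho=\|w-f(P)\|.
\]
\end{lemma}
\begin{proof}
Let $\Psi_s$ be the function \eqref{eq:psi} for the penalty $\Phi_s$, and let $F(s)=\int e^{-\Psi_s}$. We show that $F$ grows slowly, and then that its growth controls the error.

\paragraph{A Relaxed Problem}
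Define
\[
G_s(\theta)=\max_{x\in Q}\bigl[\ip{\theta}{x-P}-\Phi_0(x)-s\|f(x-P)\|\bigr],\qquad I(s)=\int e^{-G_s}.
\]
By assumption $G_s-s(R+\rho)\le\Psi_s\le G_s+s\rho$. Hence
\begin{equation}\label{eq:FI}
e^{-s\rho}I(s)\le F(s)\le e^{s(R+\rho)}I(s).
\end{equation}

\paragraph{Growth of the Relaxed Integral}
Let $C$ be the image of the dual unit ball under the adjoint of $f$, viewed in the quotient space. It is compact and convex, of dimension at most $d$, and $\|f(x-P)\|=\max_{c\in C}\ip{c}{x-P}$. The minimax theorem gives $G_s(\theta)=\min_{c\in C}G_0(\theta-sc)$. So for every real $v$,
\[
\{G_s\le v\}=\{G_0\le v\}+sC.
\]
By Minkowski's theorem on mixed volumes \cite[Section 5.1]{schneider}, for compact convex sets $K$ and $C$ the volume of $K+sC$ is a polynomial in $s$ with nonnegative coefficients and degree at most $\dim C$. Since $I(s)=\int_\R e^{-v}\operatorname{vol}\{G_s\le v\}\,dv$, we get $I(\beta)\le2^dI(\beta/2)$.

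\paragraph{From Growth to Error}
The function $\Psi_s(\theta)$ is jointly convex in $(s,\theta)$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $\ln F$ is concave. The function $\Psi_s(\theta)$ is also uniformly Lipschitz in $s$, with derivative $-\|f(a)-w\|$ wherever the maximizer $a$ is unique. Differentiating under the integral and using \eqref{eq:FI},
\[
\Ex\|f(a)-w\|=(\ln F)'(\beta)\le\frac2\beta\ln\frac{F(\beta)}{F(\beta/2)}\le\frac{2d\ln2}{\beta}+2R+3\rho.
\]
The triangle inequality completes the proof.
\end{proof}

\subsubsection{Arbitrary Aggregate Queries}
\begin{theorem}\label{thm:agg}
For any randomizers, queries and norm as above, and any $0<\eta\le1$, the mechanism $ALG_{agg}$ has the following properties:
\begin{enumerate}
\item On every database, each $a_u$ has exactly the distribution $K_u(x_u)$.
\item It is $(\eps+\eta\Delta,\delta)$-differentially private.
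\item On every database, $\Ex\|f(a)-t\|\le19d/\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 holds for each value of $w$ by Lemma~\ref{lem:marg}.

\paragraph{Privacy}
Change $x_u$. This moves $t$ by at most $\Delta$ in norm, so the density of $w$ changes by a factor of at most $e^{\beta\Delta}$. By Lemma~\ref{lem:one}, the joint density of $(w,\theta_{-u})$ changes by a factor of at most $e^{3\beta\Delta}=e^{\eta\Delta}$. The output $a_u$ is independent of this pair, and its two distributions are $(\eps,\delta)$-close. So the two distributions of $(w,\theta_{-u},a_u)$ are $(\eps+\eta\Delta,\delta)$-close. The published column is the same function of this triple on both databases.

\paragraph{Error}
We apply Lemma~\ref{lem:err} with $\Phi_0=0$. The standard rounding of a basic solution \cite{bg} shows that $R=d$ is valid. Given $x\in Q$, maximize $\ip{\theta}{x'}$ over $\{x'\in Q:f(x')=f(x)\}$ at a vertex. This polytope is defined by nonnegativity and $n+d$ equations. So the vertex has at most $n+d$ positive entries, and at most $d$ rows with more than one. In each such row keep only the output of highest score in its support. The score does not decrease, and $f$ moves by at most $d$. Averaging the lemma over $\xi$,
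\[
\Ex\|f(a)-t\|\le(2\ln2+4)\frac{3d}{\eta}+2d\le\frac{19d}{\eta}.\qedhere
\]
\end{proof}

For the runtime discussion in Section~\ref{sec:alg}, we check that each $a\in\Omega$ has probability at least $(p_{\min}e^{-2\beta})^n$. With no penalty the rows are independent. By the computation in Lemma~\ref{lem:one}, the score of $a_u$ then exceeds all others in its row by more than $\beta$ with probability at least $p_{\min}e^{-\beta}$. If this happens in all rows, $a$ is the maximizer also with the penalty. Finally, the penalty changes the density of $\theta$ by a factor of at most $e^{n\beta}$.

\subsubsection{Histograms and Range Counts}
For arbitrary queries the maximization in \eqref{eq:psi} is an integer program, and we do not claim that it is efficient. It is efficient for nested counts. Let $\mathcal L$ be a family of sets of cells $(u,y)$, any two of which are nested or disjoint, with each cell in at most $\ell\ge1$ sets. Let $N_S(a)$ count the users with $(u,a_u)\in S$.

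\begin{corollary}\label{cor:range}
There is a polynomial time mechanism with properties 1 and 2 of Theorem~\ref{thm:agg} such that $\Ex|N_S(a)-N_S(P)|\le35\ell/\eta$ for every $S\in\mathcal L$.
\end{corollary}
\begin{proof}
Run $ALG_{agg}$ with $f=(N_S)_{S\in\mathcal L}$ and the norm $\|\cdot\|_1/(2\ell)$, but round $w$ to the nearest integer vector. The proofs of properties 1 and 2 are unchanged. The coordinates of $\xi$ are independent Laplace variables with mean absolute value $2\ell/\beta$.

For any weights $s_S\ge0$, maximizing $\ip{\theta}{x}-\sum_Ss_S|N_S(x)-w_S|$ over $Q$ is a minimum cost flow problem. Each user sends one unit through its cells and then up through the sets that contain them. The costs are convex with integer breakpoints, so there is an integral optimum, and it can be found in polynomial time.

Fix $S$. Apply Lemma~\ref{lem:err} to the single query $N_S$, with coefficient $\beta/(2\ell)$ and with the other terms as $\Phi_0$. Here $d=1$, $R=0$ and $\Ex\rho\le2\ell/\beta+1/2$. The error is at most $(2\ln2+4)6\ell/\eta+2\le35\ell/\eta$.
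\end{proof}

As an example, take the vehicles of \cite{ns} at public positions on a line, with speeds in a finite set $Y$. Let $\mathcal L$ consist of the sets $I\times\{y\}$, where $I$ is a dyadic interval of vehicles, as in hierarchical histograms \cite{hay}. Then $\ell\le\lceil\log_2n\rceil+1$, and every range is a disjoint union of at most $2\ell$ such intervals. So the published count of any speed in any range deviates from its mean by at most $70\ell^2/\eta$ in expectation. Under randomized response this mean is a known affine function of the true count. One published column thus answers any number of range queries, with no need for query-set-size control.

\subsection{Limits of the Guarantee}
The error in Theorem~\ref{thm:agg} is optimal in both $d$ and $\eta$, already for binary randomized response. Here $a_u=x_u$ with probability $p=e^\eps/(1+e^\eps)$. We write $q=1-p$, so that $\Delta=p-q$.

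\begin{lemma}\label{lem:lower}
Fix $\eps>0$ and $0<\eta\le1/2$, and let $n$ be sufficiently large. Take $d$ groups of $n$ users, and let $f$ count the published ones in each group. Any $(\eps+\eta\Delta,0)$-differentially private mechanism with the marginals of randomized response has a database on which $\Ex\|f(a)-t\|_1\ge d/(40\eta)$.
\end{lemma}
\begin{proof}
Let $\kappa=\eta\Delta$ and $m=\lfloor1/(2\kappa)\rfloor$, so that $m\ge1/(4\kappa)$.

\paragraph{The Case of $d=1$}
Suppose the expected error is at most $D<1/(40\eta)$ on all databases. By relabeling the users at random, we may assume that the mechanism is symmetric. Let $A$ be the event $f(a)\ge nq+\Delta m/2$, and let $F_j$ be its probability on a database with $j$ ones, where $t=nq+\Delta j$. Markov's inequality gives
\begin{equation}\label{eq:gap}
F_m-F_0\ge1-\frac{4D}{\Delta m}>\frac35.
\end{equation}

Let $x,x'$ differ only at $u$. The event $a_u=x_u$ is exactly $e^\eps$ times as likely under $x$ as under $x'$. Privacy therefore gives $\Pr_x[B\mid a_u=x_u]\le e^\kappa\Pr_{x'}[B\mid a_u=x_u]$ for every event $B$. So these two conditional distributions are within total variation distance $\kappa$. By symmetry the same holds given $a_u=x'_u$.

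Now let $x$ have $j<m$ ones, and define
\[
c_u=\Pr\nolimits_x[A\mid a_u=1]-\Pr\nolimits_x[A\mid a_u=0]=\Cov_x(a_u,1_A)/(pq).
\]
Conditioning on $a_u$ shows that $F_{j+1}-F_j\le\Delta c_u+\kappa$ if $x_u=0$, and $F_j-F_{j-1}\le\Delta c_u+\kappa$ if $x_u=1$. Sum over $u$ and use $\Cov_x(f(a),1_A)\le D$:
\[
(n-j)(F_{j+1}-F_j)-j\le n\kappa+\Delta D/(pq).
\]
As $n$ grows with $\eps$ and $\eta$ fixed, this gives $F_{j+1}-F_j\le\kappa+o(1)$. Hence $F_m-F_0\le1/2+o(1)$, contradicting \eqref{eq:gap}.

\paragraph{The General Case}
The mechanisms for one group with the required marginals and privacy form a polytope, and the error on each database is linear in the mechanism. By the minimax theorem, there is a distribution over databases on which each of them has average error at least $1/(40\eta)$. Draw the $d$ groups independently from it. The output of one group, averaged over the data of the others, is a mechanism in this polytope. Summing over the groups proves the lemma.
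\end{proof}

\section{Conclusions}\label{sec:conc}
Data swapping and independent noise are usually treated as competing approaches to anonymization. We have shown that they allow the same noise distributions for single records, up to a constant factor in the privacy budget. In particular, the partial knowledge attack of \cite{ns} can be prevented in polynomial time, for any distance function, with no more displacement than the best swapping method with a third of the budget $\eps$ and a quarter of the budget $\delta$. When the values themselves are secret, the same algorithm keeps the noise of every record unchanged and gives an optimal tradeoff between aggregate error and additional privacy loss.

Three questions remain open. Without large neighborhoods, the best constant in Theorem~\ref{thm:swap} lies between $2$ and $3$, and we have not determined it. Our optimality result covers distortion measures that depend on the noise matrix, and not those that depend on the joint noise of several records. Finally, Theorem~\ref{thm:agg} has an efficient implementation for nested counts, and it would be useful to have one for arbitrary queries.

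\end{document}
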